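# Order-Optimal Local Indices for Restless Bandits with Individual Penalty Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies discounted restless multi-armed bandits (RMABs) in which every arm has its own penalty constraint. Zamir and Hou proposed an index for this problem that is *local*, meaning that it is computed without reference to the capacity or the other arms. Their main theorem asserts optimality in the steady state of a fluid limit. We show that this assertion can fail, and we determine how accurate a local index can be.

For $N$ arms and discount factor $\beta$, the best possible worst-case gap in normalized reward is $\Theta(1-\beta+N^{-1/2})$. A new randomized index with memory attains this order from every initial state, even when all arms are different. With a safety margin of the same order, it meets every individual constraint exactly. The guarantee assumes Slater's condition and a single-arm synchronization condition. It needs no indexability, global attractor or index separator. Both terms of the lower bound hold for every local index and are measured against the true optimum.

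## 1 Introduction

Network schedulers often share a few channels among many users, each with an energy budget or a service requirement. Zamir and Hou [1] model this as an RMAB with one discounted penalty constraint per arm. Their Penalty-Optimal Whittle (POW) index is computed from the data of a single arm. A device can therefore be configured before anyone knows which network it will join.

Theorem 1 of [1] states that the POW policy agrees with the optimal relaxed policy. It covers only the steady state, and only the limit in which finitely many arm types are replicated without bound. It assumes two global attractors and a strict index separator, and it gives no rate. Moreover, its conclusion can fail when a penalty constraint binds (Section 4.1).

Our goal is the strongest guarantee, in order of magnitude, that is compatible with locality. Each arm has an optimal long-run share of the capacity, but that share depends on the rest of the system. We let the arm locate its share by occasionally announcing the marginal value of a random share and observing whether it is activated. The difficulty is that all arms experiment at once, so each disturbs what the others observe. We calibrate the experiments so that they leave expected demand unchanged. A potential function then shows that wrong observations do not amplify one another.

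The contributions are the following.

1. We construct a local index, the Share-Bracketing (SB) index (Section 4).
2. We prove that its reward gap and the violation of *each* constraint are $O(1-\beta+N^{-1/2})$ in finite heterogeneous systems, from any initial state. The violation can be removed without changing this order (Section 5).
3. We prove a matching lower bound for all local indices, including those with unlimited memory and randomization (Section 6).

Two limits should be stated at once. Our synchronization and Slater conditions do not follow from the hypotheses of [1]. Also, our gap does not vanish at a fixed $\beta$. The lower bound shows that no local index can make it vanish from all initial states.

## 2 Related work

The Whittle index [2] is local, and its classical optimality proof needs indexability and a global attractor [3]. Priority policies based on a linear program (LP) dispense with indexability [4, 5]. Hong et al. [6, 7] remove the attractor and obtain an average-reward gap of $O(N^{-1/2})$. Fully heterogeneous arms are treated in [8, 9], faster rates under regularity conditions in [5, 10], and discounted rewards in [11]. Wang et al. [12] handle minimum activation rates under a global attractor. The policies of [4–12] are all built from an optimization over the whole system, so they are not local.

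On the negative side, Ghosh et al. [13] show that the Whittle policy can fail on indexable arms. Yan et al. [14] prove an $\Omega(N^{-1/2})$ gap for a class of LP-based policies. Our lower bound concerns the whole class of local indices.

Several of our ingredients are borrowed. Following a simulated copy of the arm is the Follow-the-Virtual-Advice method of [6], and Definition 2 is a variant of its synchronization assumption that is uniform over actions. Reading an index as a slope of a reward–work curve is due to Niño-Mora [15]. Groves and Hart [16] showed that locally computed demands can allocate a static resource efficiently in a large team. Magnússon et al. [17] study static allocation with one broadcast bit per round. The new elements here are the calibrated experiments, their error analysis, and the lower bounds.

## 3 System Model and Problem Formulation

There are $N$ arms. Arm $n$ has a finite state space $S_n$, an initial distribution $y_n$, a kernel $P_n(s'|s,a)$, a mean reward $r_n(s,a)\in[0,1]$, a mean penalty $g_n(s,a)\in[0,1]$ and a budget $B_n$. Here $a\in\{0,1\}$. The penalty may also be a vector, with inequalities read coordinatewise. Given the states and actions, the arms move independently. At most $C$ arms can be active in a step, where $C$ is an integer.

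For $\beta\in(0,1)$ write $\langle h_t\rangle=(1-\beta)\sum_{t\ge0}\beta^th_t$. The normalized reward and penalties of a policy are
$$R=\frac1N\sum_n\big\langle E\,r_n(s_{n,t},a_{n,t})\big\rangle,\qquad G_n=\big\langle E\,g_n(s_{n,t},a_{n,t})\big\rangle .$$
The problem, over all randomized history-dependent policies, is
$$\textbf{SYSTEM:}\qquad \max R\quad\text{s.t.}\quad G_n\le B_n\ \ \forall n,\qquad \sum_n a_{n,t}\le C\ \ \forall t.$$
Let $R^{Opt}$ be its value.

For a distribution $x$ on state–action pairs, call $a(x)=\sum_s x(s,1)$ its *share*. After normalization, the benchmark of [1] is
$$
\begin{aligned}
\textbf{Fluid-Relaxed:}\qquad \max_{x\ge0}\ &\frac1N\sum_n r_n\cdot x_n\\
\text{s.t. }\ & g_n\cdot x_n\le B_n\ \ \forall n,\qquad \sum_n a(x_n)\le C,\\
&\sum_a x_n(s,a)=(1-\beta)y_n(s)+\beta\sum_{s',a'}P_n(s|s',a')x_n(s',a')\ \ \forall n,s.
\end{aligned}
$$
Its value $R^{Rel}$ is at least $R^{Opt}$, because the discounted occupation measures of a feasible policy satisfy these constraints.

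**Definition 1 (Local index rule).** At time $t$, each arm announces an index in $[0,\infty]$ and a tie-breaking number. These may depend only on $t$, the arm's own data, its own states and past actions, its private randomness, and fixed design constants. Arms are ranked by decreasing index, then by increasing tie-breaking number, then by label. The controller activates the first $C$ arms, omitting any whose index is zero.

The Whittle and POW policies are local rules, after an increasing transformation that makes their indices positive.

Let $\mathcal Z_n$ be the polytope of *stationary* distributions of arm $n$, that is, probability vectors $z$ with $\sum_a z(s,a)=\sum_{s',a'}P_n(s|s',a')z(s',a')$ for all $s$. We use two conditions.

**Definition 2 (Synchronization).** Arm $n$ is *$\tau$-synchronizing*, where $\tau\ge1$, if there is a function $d:S_n^2\to[0,\tau]$, zero on the diagonal, with the following property. For all $s,s',a$, there is a coupling $(\sigma,\sigma')$ of $P_n(\cdot|s,a)$ and $P_n(\cdot|s',a)$ such that
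$$E\,d(\sigma,\sigma')\le d(s,s')-\mathbf 1\{s\ne s'\}.\tag{1}$$

Thus two copies that receive the same actions merge within $\tau$ steps on average. The i.i.d. channel model of [1] has $\tau=1$. Its age-of-information model has $\tau=29$: use a common transmission outcome and $d(s,s')=30-\min(s,s')$ for $s\ne s'$.

**Definition 3 (Slack).** Fix $\xi\in(0,1]$. Let $z_n^\circ$ minimize $a(z)$ over $\{z\in\mathcal Z_n: g_n\cdot z\le B_n-\xi\}$. The system has *slack $\xi$* if every $z_n^\circ$ exists and $\sum_n a(z_n^\circ)\le C-\xi N$.

This is Slater's condition for the stationary relaxation. It implies $C\ge\xi N$.

## 4 A New Index Policy

### 4.1 Why the POW Index Is Not Enough

Take two one-state arms and $C=1$. Arm 1 has $r_1=g_1=a$ and $B_1=1/2$. Arm 2 has $r_2=a/2$, $g_2=0$ and $B_2=1$.

In the notation of [1], the dual function of arm 1 is proportional to $(1-\lambda-\mu)^++\mu/2$, so $\mu_1^*(\lambda)=(1-\lambda)^+$. Its two actions tie for $\lambda\le1$, and Section 4.3 of [1] resolves ties by activating. The arms are therefore indexable, with POW indices $1$ and $1/2$.

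Both attractor conditions hold trivially, $3/4$ is a strict separator, and all primal and dual values are finite. Yet at every scale the POW policy always activates the copies of arm 1. Their penalty is then $1>B_1$, whereas the relaxed optimum gives each arm share $1/2$. Resolving ties by idling does not help, since the total reward per step is then $1/2$ instead of $3/4$.

The proof in [1] takes a maximizer of the Lagrangian to be primal feasible. As is well known for constrained MDPs [18], feasibility may require randomization.

### 4.2 Lagrange Decomposition

Our rule has two design constants: a lower bound $\xi$ on the slack, and a safety margin $\kappa\in[0,1/2]$. Put
$$\mathcal Z_n^\kappa=\{(1-\kappa)z+\kappa z_n^\circ:\ z\in\mathcal Z_n,\ g_n\cdot z\le B_n\}.$$
This set contains $z_n^\circ$, and each of its elements has penalty at most $B_n-\kappa\xi$. The value of a share $u$ is
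$$\textbf{Arm-}n\textbf{:}\qquad f_n(u)=\max\{r_n\cdot z:\ z\in\mathcal Z_n^\kappa,\ a(z)=u\}.$$
The function $f_n$ is concave and piecewise linear on an interval.

Let $\underline u_n$ be the smallest maximizer of $f_n(u)-u/\xi$, and let $\bar u_n$ be the smallest maximizer of $f_n$. On $\mathcal U_n=[\underline u_n,\bar u_n]$, all slopes of $f_n$ lie in $(0,1/\xi]$. The *breakpoints* are the endpoints of $\mathcal U_n$ and the kinks between them. Define the *marginal index*
$$I_n(u)=\begin{cases}\infty,&u<\underline u_n,\\ f_n'(u+),&\underline u_n\le u<\bar u_n,\\ 0,&u\ge\bar u_n.\end{cases}$$

**Lemma 1.** If the system has slack $\xi$, there are shares $u_n^*\in\mathcal U_n$ such that:

(a) $\sum_n u_n^*\le C$, with equality unless $u_n^*=\bar u_n$ for all $n$;

(b) if $v<u_n^*$ and $v'\ge u_m^*$, then either $I_n(v)>I_m(v')$, or these indices are equal and finite and $v<v'$;

(c) $F:=\frac1N\sum_n f_n(u_n^*)$ is the maximum of $\frac1N\sum_n r_n\cdot z_n$ over $z_n\in\mathcal Z_n^\kappa$ with $\sum_n a(z_n)\le C$.

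*Proof.* If $\sum_n\bar u_n\le C$, take $u_n^*=\bar u_n$. Assume otherwise. Comparing $\underline u_n$ with $a(z_n^\circ)$ in its definition, and using $0\le f_n\le1$, gives $\underline u_n\le a(z_n^\circ)+\xi$. Hence $\sum_n\underline u_n\le C$.

Let $[p_n,q_n]$ be the set of maximizers of $f_n(u)-\lambda u$. As $\lambda$ ranges over $(0,1/\xi]$, the intervals $[\sum p_n,\sum q_n]$ cover $[\sum\underline u_n,\sum\bar u_n]$. Fix a $\lambda$ whose interval contains $C$. Let $u_n^*$ be the point of $[p_n,q_n]$ nearest to a common number $\theta\in[0,1]$. By continuity, $\theta$ can be chosen so that $\sum_n u_n^*=C$. This proves (a).

If $v<u_n^*$, then either $I_n(v)>\lambda$, or $I_n(v)=\lambda$ and $v<\theta$. If $v'\ge u_m^*$, then either $I_m(v')<\lambda$, or $I_m(v')=\lambda$ and $v'\ge\theta$. This proves (b). Summing $f_n(u)\le f_n(u_n^*)+\lambda(u-u_n^*)$ over $n$ proves (c). ∎

The arms do not know the shares $u_n^*$. They appear only in the analysis.

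### 4.3 The Share-Bracketing Index Policy

Let $\Delta_n$ be the least distance between two breakpoints when $\kappa=0$, with $\Delta_n=1$ if there is only one. Set
$$k_n=\lceil\log_2(2/\Delta_n)\rceil .$$
A margin $\kappa$ shrinks the graph of $f_n$ by the factor $1-\kappa$ and preserves its slopes. So for every $\kappa\le1/2$, breakpoints are at least $2^{-k_n}$ apart.

**The shadow.** Each arm simulates a copy $(\hat s_t,\hat a_t)$ of itself. To *restart the shadow at share $u$*, it takes an optimal solution $z$ of Arm-$n$ at $u$ and draws $(\hat s,\hat a)\sim z$ afresh. Afterwards the shadow moves by $P_n(\cdot|\hat s_t,\hat a_t)$ and chooses actions from $z(\cdot|\hat s)$.

When $a_t=\hat a_t$, the arm observes $s_{t+1}$ and draws $\hat s_{t+1}$ from its conditional law under the coupling (1). Otherwise it draws $\hat s_{t+1}$ independently.

**The index.** A *request* is the index $\infty$ together with a fresh uniform tie-breaking number. Epoch $k=0,1,\dots$ consists of the $L_k=2^{k+2}$ steps starting at $t_k=2^{k+2}-4$. Arm $n$ keeps a *bracket* $J=[b,b+w]$, initially $[0,1]$. In each epoch $k\le k_n$ it does the following.

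1. **Align.** If $k=k_n$ and $J$ contains a breakpoint $v$, replace $J$ by $[v-2^{-k},v+2^{-k}]\cap\mathcal U_n$.
2. **Restart.** Restart the shadow at $u=\max(J\cap\mathcal U_n)$.
3. **Schedule probes.** Cut $J$ into cells of length $1/L_k$, numbered from the left. Draw an independent uniform point $U_i$ in each cell $i$. Assign these *probes* to distinct steps of the epoch, uniformly at random.
4. **Announce.** At the step of probe $i$, request if $U_i<\underline u_n$. Otherwise announce $I_n(U_i)$ with tie-breaking number $U_i$. At any other step, draw $V$ uniformly from $[0,u]$ if $\hat a_t=1$, and from $[u,1]$ if $\hat a_t=0$. Request if $V<b/(1-w)$, and otherwise announce $0$. (If $w=1$, every step is a probe.)
5. **Update.** At the end of the epoch, let $A_i=1$ if the arm was activated at probe $i$ or if $U_i<\underline u_n$. Otherwise let $A_i=0$. If $k<k_n$, the new bracket has width $2/L_k$ and left end $b+(A_2+A_3)/L_k$. If $k=k_n$, it is the single point $b+\sum_iA_i/L_k$.

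At time $t_{k_n+1}$, the arm restarts its shadow one last time, at this point. From then on it requests exactly when its shadow is active, which is step 4 with $w=0$. Appendix A checks that every step is well defined.

The threshold $b/(1-w)$ is the calibration. Suppose $u_n^*\in J$. In a given step, the arm makes a non-probe request with probability $b$, and it probes below $u_n^*$ with probability $u_n^*-b$. These add up to $u_n^*$, whatever its unknown value.

### 4.4 Calculating the Index

Arm-$n$ is a parametric LP in $2|S_n|$ variables, and it can be solved offline. Any positive lower bound may be used in place of $\Delta_n$. Apart from the choice of design constants, the rule uses none of $N$, $C$ and $\beta$. An arm makes at most $4k_n+8$ probes in total. For rational data, $k_n$ is polynomial in the encoding length of the arm, because breakpoints are shares of vertices of a rational polytope.

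## 5 Near-Optimality of the SB Index Policy

Let $\ell$ be any integer with $\ell\ge1+\max_nk_n$. Define
$$\psi(x)=\min\{\ell,\log_2(8x)\},\qquad \varepsilon=(1-\beta)\,\psi\Big(\frac1{1-\beta}\Big)+\frac{\psi(N)}{\sqrt N}.$$

**Theorem 1.** Suppose that all arms are $\tau$-synchronizing and that the system has slack $\xi$. For every $N$, every $\beta\in(0,1)$ and all initial distributions, the SB index policy with margin $\kappa$ satisfies
$$R\ \ge\ R^{Rel}-\kappa-\frac{44\,\tau\varepsilon}{\xi},\qquad\qquad G_n\ \le\ B_n-\kappa\xi+\frac{34\,\tau\varepsilon}{\xi}\quad\text{for every }n.$$

The proof is in Appendix A. It first compares $R^{Rel}$ with $F$, then shows that the brackets stay near the shares $u_n^*$, and finally shows that each real arm follows its shadow.

Since $\varepsilon\le\ell\,(1-\beta+N^{-1/2})$, the error has the announced order. Replicating each arm $K$ times with capacity $KC$, as in [1], leaves $\tau,\xi,\ell$ unchanged and gives the rate $O(1-\beta+K^{-1/2})$. If $\ell$ is not bounded, only logarithmic factors are lost. The bound then has no explicit dependence on the number of states or constraints.

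**Corollary 1 (Exact feasibility).** Let $\bar\varepsilon=\ell\,(1-\beta+N_0^{-1/2})$, and suppose that $\kappa:=34\tau\bar\varepsilon/\xi^2\le1/2$. In every system as in Theorem 1 with $N\ge N_0$, the SB index policy with this margin is feasible for SYSTEM, and
$$R^{Opt}-R\le78\,\tau\bar\varepsilon/\xi^2 .$$

*Proof.* Substitute $\varepsilon\le\bar\varepsilon$ in Theorem 1. ∎

With $N_0=(1-\beta)^{-2}$, a single rule meets every constraint in all sufficiently large systems and has gap $O(1-\beta)$.

**Corollary 2 (Vanishing gaps).** Take $\kappa=0$.

(a) Under the hypotheses of Theorem 1, the long-run average reward per arm is at least the value of the stationary relaxation minus $42\tau\psi(N)/(\xi\sqrt N)$. The long-run average expected penalty of each arm is at most $B_n+34\tau\psi(N)/(\xi\sqrt N)$.

(b) Fix $\beta$ and arbitrary kernels. Read discounting as the end of a session: in each step, with probability $1-\beta$, the state of an arm is redrawn from $y_n$ while its index keeps its memory. Suppose this system has slack $\xi$. Then (a) holds for it with $\tau=1/(1-\beta)$, and the benchmark is exactly $R^{Rel}$.

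*Proof.* (a) After time $t_\ell$, and given the final shares, the real arms and their shadows form a finite homogeneous Markov chain. Time averages therefore converge, and they equal the limits of the discounted averages as $\beta\uparrow1$. Neither the rule nor $F$ depends on $\beta$. Let $\beta\uparrow1$ in (10) of Appendix A and apply Lemma 1(c).

(b) The new kernel is $\beta P_n+(1-\beta)y_n$. Coupling the redraws gives (1) with $d=\mathbf 1\{s\ne s'\}/(1-\beta)$. Its stationarity equations are the flow equations of Fluid-Relaxed. ∎

## 6 A Matching Lower Bound

**Theorem 2.** There is an absolute constant $c>0$ with the following property. Let $\tau\ge2$, $\beta\in[3/4,1)$, and let $N$ be a multiple of 6. Take any local index rule, even one that is told $\beta$, $N$ and $C$. Then there is an $N$-arm system on which
$$R^{Opt}-R\ \ge\ c\,\Big(\min\{1,\tau(1-\beta)\}+\frac1{\sqrt N}\Big).$$
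Its arms are $\tau$-synchronizing and have at most four states. Its penalty constraints are vacuous, its slack is $1/3$, and $\ell=3$ is admissible.

The proof is in Appendix B. The first term arises because the first decision is made before any arm has learned about its competitors. The second arises because an arm cannot see the coming fluctuations of other arms' demand.

Fix $\tau\ge2$, $\xi\le1/3$ and $\ell\ge3$. Corollary 1, with $N_0=N$, and Theorem 2 show that the best worst-case gap of a feasible local rule is
$$\Theta\big(1-\beta+N^{-1/2}\big)\qquad\text{as }\beta\uparrow1\text{ and }N\to\infty,\text{ at any relative speed.}$$
Theorem 2 also shows that the bound on $\tau$ cannot simply be dropped. Without it, the worst-case gap stays bounded away from zero.

## 7 Conclusion

We found the optimal order of the gap of local indices for discounted RMABs with individual penalty constraints. The SB index attains it in finite heterogeneous systems while protecting each arm separately. We have not shown that the dependence on $\xi$ and $\ell$, or the factor $\tau$ in front of $N^{-1/2}$, is optimal. Unknown kernels and populations that change over time remain open.

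## A Proof of Theorem 1

Write $\varepsilon=\varepsilon_1+\varepsilon_2$, with $\varepsilon_1=(1-\beta)\psi(1/(1-\beta))$ and $\varepsilon_2=\psi(N)/\sqrt N$. Both values of $\psi$ are at least 1. We ignore events of probability zero, and we write $x^\pm=\max(\pm x,0)$.

**Step 1 (The benchmark).** We show that
$$R^{Rel}\le F+\kappa+2\tau(1-\beta)/\xi.\tag{2}$$

Let $(x_n)$ be feasible for Fluid-Relaxed, and put $\delta=\tau(1-\beta)$. Consider a chain $(\hat s,\hat a)$ that chooses actions from $x_n(\cdot|\hat s)$. It moves by $P_n$ with probability $\beta$, and is otherwise redrawn from $y_n$. By the flow equations, $x_n$ is a stationary law of this chain.

Add a second state $s$ that receives the same actions and always moves by $P_n$. When there is no redraw, couple the two moves by (1). Start with $(\hat s,\hat a)\sim x_n$ and take a limit point of the time-averaged laws. This is a stationary law of $(s,\hat s,\hat a)$ with marginal $x_n$. Under it,
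$$E\,d\le E\,d-P(s\ne\hat s)+(1-\beta)\tau,$$
so $P(s\ne\hat s)\le\delta$. The law $z_n$ of $(s,\hat a)$ therefore belongs to $\mathcal Z_n$ and satisfies
$$a(z_n)=a(x_n),\qquad g_n\cdot z_n\le B_n+\delta,\qquad r_n\cdot z_n\ge r_n\cdot x_n-\delta.$$

Mixing in $z_n^\circ$ with weight $\delta/(\delta+\xi)$ brings the penalty down to at most $B_n$. Mixing in $z_n^\circ$ again, with weight $\kappa$, gives an element of $\mathcal Z_n^\kappa$. The total share stays at most $C$, and each arm loses at most $\delta+\delta/\xi+\kappa$ in reward. Lemma 1(c) gives (2).

**Step 2 (The brackets).** Before any alignment, the bracket in epoch $k\le k_n$ has width $2^{-k}$, and hence four cells.

It meets $\mathcal U_n$, by induction on $k$. Indeed, $A_i=1$ implies $U_i<\bar u_n$, and $A_i=0$ implies $U_i\ge\underline u_n$. After an update with $k<k_n$, the left end is either unchanged or at most some $U_i$ with $A_i=1$. So it is at most $\bar u_n$. The right end is either unchanged or at least some $U_i$ with $A_i=0$. So it is at least $\underline u_n$.

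Now consider epoch $k_n$. If $J$ contains no breakpoint, it lies inside one linear piece of $f_n$ in $\mathcal U_n$. Otherwise the aligned bracket has 0, 4 or 8 cells, because breakpoints are at least $2^{-k_n}$ apart. In both cases $J\subseteq\mathcal U_n$, the function $f_n$ is linear on every cell, and the final point lies in $J$. The policy is thus well defined, and in every epoch
$$w\le\frac8{L_k}\,\mathbf 1\{k<\ell\}.\tag{3}$$

Let $c(J)$ be the point of $J$ nearest to $u_n^*$. It lies in $\mathcal U_n$, since $J$ meets $\mathcal U_n$. The aligned bracket contains the old $J\cap\mathcal U_n$, so alignment can only move $c(J)$ toward $u_n^*$, without passing it. Let $c_{n,k}$ be the value of $c(J)$ in epoch $k$, after any alignment.

**Step 3 (Demand).** Let $\mathcal F_k$ be the history of the system at time $t_k$, after the alignments and before the restarts.

Given the whole past and all current actions, the next shadow states of different arms are independent. Each has law $P_n(\cdot|\hat s,\hat a)$, which does not involve the real actions. By induction on time, this has two consequences given $\mathcal F_j$.

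- The shadows and announcements of two arms are independent until one of them restarts at a time later than $t_j$.
- A shadow restarted at $t_j$ is independent of its arm's probe schedule, and has law $z$ at each step until its next restart.

Define $X_{n,t}=1$ if at time $t$ arm $n$ requests, or probes at a point $U_i<u_n^*$. Otherwise let $X_{n,t}=0$.

Fix $t$ in epoch $k$, and let $j_n=\min(k,k_n+1)$ be the epoch of the latest restart of arm $n$. Given $\mathcal F_{j_n}$, step $t$ is a probe with probability $w$, and the probe point is then uniform on $J$. At a non-probe step, $V$ is uniform on $[0,1]$ and $\hat a_t=\mathbf 1\{V<u\}$. Therefore
$$E[X_{n,t}\mid\mathcal F_{j_n}]=b+(c_{n,k}-b)=c_{n,k}.$$
For two arms with $j_n\le j_m$, condition on $\mathcal F_{j_m}$. The variables $X_{n,t}-c_{n,k}$ and $X_{m,t}-c_{m,k}$ are then independent, and the second has mean zero. So these centered variables are pairwise uncorrelated, and each has variance at most $1/4$.

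Call $A_i^*=\mathbf 1\{U_i<u_n^*\}$ the *correct answer* to probe $i$. It equals $\mathbf 1\{U_i<c_{n,k}\}$. In epoch $k=k_n$, define the rounding error
$$\eta_n=b+\sum_iA_i^*/L_k-c_{n,k}.$$
Then $E[\eta_n\mid\mathcal F_{k_n}]=0$ and $|\eta_n|\le1/4$. Unless $J$ is a point, in which case $\eta_n=0$, the number $c_{n,k_n}+\eta_n$ is an endpoint of a cell containing $c_{n,k_n}$.

The $\eta_n$ are also pairwise uncorrelated. If $k_n<k_m$, then $\eta_n$ is $\mathcal F_{k_m}$-measurable. If $k_n=k_m$, they are conditionally independent. Hence the noise
$$Y_t=\sum_n(X_{n,t}-c_{n,k})+\sum_{n:\,k_n<k}\eta_n$$
satisfies
$$E|Y_t|\le\tfrac12\sqrt N+\tfrac14\sqrt N\le\sqrt N.\tag{4}$$

Define the signed errors $e_{n,k}=c_{n,k}-u_n^*-\eta_n\mathbf 1\{k>k_n\}$ and their sum $D_k=\sum_ne_{n,k}$. Then
$$\sum_nX_{n,t}=\sum_nu_n^*+D_k+Y_t.$$
Every arm with $X_{n,t}=1$ has a positive index. By Lemma 1(b), it outranks every arm with $X_{m,t}=0$. Lemma 1(a) now gives
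$$
\begin{aligned}
\#\{n:X_{n,t}=1,\ a_{n,t}=0\}&\le(D_k+Y_t)^+,\\
\#\{n:X_{n,t}=0,\ a_{n,t}=1\}&\le(D_k+Y_t)^-.
\end{aligned}\tag{5}
$$
If $\sum_nu_n^*<C$, the second set is empty, because $X_{n,t}=0$ then means that the index is zero.

**Step 4 (Wrong answers do not amplify).** Let $\delta_{n,k}$ be the change in the signed error of arm $n$ caused by the update at the end of epoch $k$. It is zero for $k>k_n$. We claim that
$$\delta_{n,k}^-\le\frac{\#\{i:A_i<A_i^*\}}{L_k},\qquad\delta_{n,k}^+\le\frac{\#\{i:A_i>A_i^*\}}{L_k}.\tag{6}$$

For $k=k_n$, this follows from $\delta_{n,k}=\sum_i(A_i-A_i^*)/L_k$.

For $k<k_n$, the correct answers select cells $\{1,2\}$ if $c_{n,k}\le U_2$, cells $\{2,3\}$ if $U_2<c_{n,k}\le U_3$, and cells $\{3,4\}$ otherwise. The selected bracket lies in $J$ and contains $c_{n,k}$, so its nearest point to $u_n^*$ is still $c_{n,k}$. The actual bracket is its translate by $\sum_{i=2,3}(A_i-A_i^*)/L_k$. A translation moves $c(J)$ in the same direction and by no more than its length. This proves (6).

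A probe with $A_i<A_i^*$ is counted in the first line of (5), and a probe with $A_i>A_i^*$ in the second. Put $T^\pm=\sum_n\delta_{n,k}^\pm$, and let $\overline{Y^\pm}$ be the average of $Y_t^\pm$ over epoch $k$. Then
$$T^-\le D_k^++\overline{Y^+},\qquad T^+\le D_k^-+\overline{Y^-}.$$

Let $m_{n,k}=|e_{n,k}|$ for $k\le k_n$, and $m_{n,k}=|e_{n,k_n}|+|\delta_{n,k_n}|$ for $k>k_n$. In both cases $|e_{n,k}|\le m_{n,k}$. Consider the potential
$$\Phi_k=\sum_nm_{n,k}+|D_k|,\qquad\Phi_0=0.$$
An alignment cannot increase it, since it changes the sum of signed errors by exactly as much as it lowers the absolute error of that arm. If $D_k\ge0$, the updates increase the potential by at most
$$T^++T^-+|D_k+T^+-T^-|-D_k\ \le\ 2T^++2(T^--D_k)^+\ \le\ 2\overline{Y^-}+2\overline{Y^+}.$$
The case $D_k<0$ is symmetric. By (4), $E\,\Phi_k\le2k\sqrt N$.

The $m_{n,k}$ do not change after $k=\ell$. Also $|\delta_{n,k}|\le8/L_k$. So from epoch $k^*=\lceil\frac12\log_2N\rceil$ onward, each $m_{n,k}$ grows by at most $4\cdot2^{-k^*}\le4/\sqrt N$ in total. Since $k^*+2\le\log_2(8N)$, we obtain for all $k$
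$$E|D_k|\le E\sum_nm_{n,k}\le2\psi(N)\sqrt N=2N\varepsilon_2.\tag{7}$$

**Step 5 (Each arm follows its shadow).** Let $k'=\lceil\log_2\frac1{1-\beta}\rceil\ge1$. For $k\ge k'$ we have $t_k\ge2^{k+1}$, and so $\beta^{t_k}\le\exp(-2^{k-k'+1})$. These terms sum to less than 1. Hence
$$(1-\beta)\sum_{k<\ell}\beta^{t_k}\le(1-\beta)\min\{\ell,k'+1\}\le\varepsilon_1.\tag{8}$$
By (3), the bracket width $w_t$ of any arm at time $t$ satisfies $\langle E\,w_t\rangle\le8\varepsilon_1$.

Fix an arm. The event $a_t\ne\hat a_t$ requires one of three things.

- The step is a probe. This has probability $E\,w_t$.
- The step is not a probe, and $V$ lies between $u$ and $b/(1-w)$. Both numbers belong to $J$, the second because $b+w\le1$. So this has probability at most $E\,w_t$.
- The arm requests and is refused.

Suppose $Q$ arms request at time $t$. Tie-breaking among them is uniform, so each is refused with conditional probability at most $(Q-C)^+/C$. Moreover $Q\le\sum_nX_{n,t}\le C+D_k+Y_t$. By (4), (7) and $C\ge\xi N$, the third event has probability at most $3\varepsilon_2/\xi$. Thus
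$$\big\langle P(a_t\ne\hat a_t)\big\rangle\le16\varepsilon_1+3\varepsilon_2/\xi.$$

Let $h_t=E\,d(s_t,\hat s_t)$, evaluated after any restart at time $t$. The right side of (1) is nonnegative and $d\le\tau$, so
$$h_{t+1}\le h_t-P(s_t\ne\hat s_t)+\tau P(a_t\ne\hat a_t)+\tau\,\mathbf 1\big\{t+1\in\{t_1,\dots,t_\ell\}\big\}.$$
Summation by parts gives $\langle h_t-h_{t+1}\rangle\le(1-\beta)h_0\le\tau\varepsilon_1$. Since $t_k-1\ge t_{k-1}$, (8) bounds the discounted average of the last term by $\tau\varepsilon_1$. Consequently
$$\big\langle P\big((s_t,a_t)\ne(\hat s_t,\hat a_t)\big)\big\rangle\le2\tau\varepsilon_1+(1+\tau)\big(16\varepsilon_1+3\varepsilon_2/\xi\big)\le\frac{34\,\tau\varepsilon}{\xi}.\tag{9}$$

**Step 6 (Reward and penalties).** Let $u_{n,k}$ be the share of the shadow of arm $n$ in epoch $k$. At each step of that epoch, the shadow has expected reward $E f_n(u_{n,k})$ and expected penalty at most $B_n-\kappa\xi$.

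The function $f_n$ is $(1/\xi)$-Lipschitz on $\mathcal U_n$. For $k\le k_n$, we have $|u_{n,k}-u_n^*|\le w+m_{n,k}$. For $k>k_n$, we have $u_{n,k}=c_{n,k_n}+\eta_n+\delta_{n,k_n}$. Here $Ef_n(c_{n,k_n}+\eta_n)=Ef_n(c_{n,k_n})$, because $f_n$ is linear on each cell and $\eta_n$ is conditionally centered. In both cases,
$$Ef_n(u_{n,k})\ge f_n(u_n^*)-E[w+m_{n,k}]/\xi.$$
By (7) and the bound on $\langle E\,w_t\rangle$, the normalized reward of the shadows is at least $F-(8\varepsilon_1+2\varepsilon_2)/\xi$. Rewards and penalties lie in $[0,1]$, so (9) gives
$$R\ge F-\frac{42\,\tau\varepsilon}{\xi},\qquad G_n\le B_n-\kappa\xi+\frac{34\,\tau\varepsilon}{\xi}.\tag{10}$$
Combining (10) with (2) and $1-\beta\le\varepsilon$ proves the theorem. ∎

## B Proof of Theorem 2

We prove each term on a separate system. This suffices, since the larger term is at least half their sum. All arms have $g=0$ and $B=1$, and $C\ge N/3$, so every system has slack $1/3$.

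**Part 1 (The term $\tau(1-\beta)$).** Let $N=3K$, $C=K$ and $\gamma=1/(\tau-1)$.

There are $K$ arms of type A and $K$ of type B, with states *new*, *on* and *off*. Each starts in *new*, and moves to *on* if activated and to *off* otherwise. From *on* it moves to *off* with probability $\gamma$ under either action, and *off* is absorbing. In state *on*, type A earns $a$, while type B earns $1/2$ under either action. All other rewards are zero. Condition (1) holds with $d(\textit{on},\textit{off})=\tau-1$, and with $d=\tau$ between *new* and either other state.

The remaining $K$ arms distinguish two systems. In system 1, they have one state and zero reward. In system 2, they spend time 0 in a state with zero reward, and then move to an absorbing state with reward $a$. These arms are 1-synchronizing. Every $f_n$ is linear, so $\Delta_n=1$.

Put
$$H=\sum_{t\ge1}\beta^t(1-\gamma)^{t-1}=\frac{\beta}{1-\beta+\beta\gamma}.$$
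Apply the controller's selection at time 0 to the first $2K$ arms alone. Let $M_A$ and $M_B$ be the numbers selected from each type. Then $M_A+M_B\le K$, and by locality the pair has the same law in both systems. Adding the other arms can only reduce these numbers.

We now count total discounted reward, without normalization.

- In system 1, activating the type A arms forever earns $HK$. A rule that initially activates $i\le M_A$ of them earns at most $H(i+(K-i)/2)$. So it loses at least $H(K-EM_A)/2$.
- In system 2, activation rewards total at most $K$ per step from time 1 onward. The rule therefore earns at most $K\beta/(1-\beta)+H\,EM_B/2$. Activating type B at time 0 and the third group afterwards earns $K\beta/(1-\beta)+HK/2$. So the rule loses at least $H(K-EM_B)/2$.

The two losses add up to at least $HK/2$. On one of the systems, therefore, $R^{Opt}-R\ge(1-\beta)H/12$. Put $x=\tau(1-\beta)$. Since $\gamma\le2/\tau$ and $\beta\ge3/4$,
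$$R^{Opt}-R\ \ge\ \frac1{12}\cdot\frac34\cdot\frac{x}{x+2}\ \ge\ \frac{\min\{1,x\}}{48}.$$

**Part 2 (The term $N^{-1/2}$).** Let $N=2K$ and $C=K$. There are two groups of $K$ arms.

- A *forecast arm* has state $(\omega_t,\omega_{t+1})$, where the $\omega_t$ are fair bits, independent across times and arms. It earns $\mathbf 1\{a_t=\omega_t\}$.
- A *setup arm* has its previous action as its state $s$, initially 0. It earns $\frac13(1+a(2s-1))$.

Two copies of a forecast arm that share their new bits merge within two steps. Two copies of a setup arm merge in one. So both are 2-synchronizing. For $\kappa=0$, their curves are $1-|u-\frac12|$ and $(1+u)/3$. Hence $\Delta_n\ge1/2$, and $\ell=3$ is admissible.

Let $W_t$ be the number of forecast arms with $\omega_t=0$. The $W_t$ are independent $\mathrm{Binomial}(K,1/2)$ variables. Put $p_j=P(W_t\ge j)$ for $1\le j\le K$.

*Upper bound for a local rule.* At time $t$, let $v_t$ be the number of forecast arms with $a_t\ne\omega_t$. Let $q_t$ be the number of setup arms with a positive index, and $n_t$ the number that are activated.

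By Definition 1, $n_t$ is the smaller of $q_t$ and the capacity not used by forecast arms. That capacity is within $v_t$ of $W_t$. With $\tilde n_t=\min(q_t,W_t)$, we get
$$|n_t-\tilde n_t|\le v_t,\qquad n_t\le W_t+v_t.$$
The indices of the setup arms at time $t$ depend only on private randomness and on actions before time $t$. Those actions involve only bits with time label at most $t$. Hence $\tilde n_t$ is independent of $W_{t+1}$.

At time $t$, the setup arms earn at most $\frac13\big(K+2\min(n_{t-1},n_t)-n_t\big)$, where $n_{-1}=0$. Shifting the time index gives
$$NR\le\frac{4K}3+\Big\langle E\Big[-v_t+\tfrac13\big(2\beta\min(n_t,n_{t+1})-n_t\big)\Big]\Big\rangle.$$
The map $n\mapsto2\beta\min(n,n')-n$ is 1-Lipschitz, so
$$2\beta\min(n_t,n_{t+1})-n_t\le2\beta\min(\tilde n_t,W_{t+1})-\tilde n_t+v_t+2\beta v_{t+1}.$$
The terms in $v$ contribute nothing positive, since $\langle v_t+2\beta v_{t+1}\rangle\le3\langle v_t\rangle$. By independence,
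$$E\big[2\beta\min(\tilde n_t,W_{t+1})-\tilde n_t\big]=\sum_jP(\tilde n_t\ge j)\,(2\beta p_j-1).$$
Finally, $P(\tilde n_t\ge j)\le p_j$. We conclude that
$$NR\le\frac{4K}3+\frac13\sum_jp_j\,(2\beta p_j-1)^+.\tag{11}$$

*A better centralized policy.* The joint state at time $t$ reveals $W_{t+1}$. Give each forecast arm the action $\omega_t$. Never activate setup arm $j$ if $2\beta p_j<1$. Otherwise activate it at time $t$ exactly when
$$W_t\ge j\quad\text{and}\quad\max(W_{t-1},W_{t+1})\ge j,$$
with $W_{-1}=0$. At most $W_t$ setup arms are active, so the capacity is respected.

For such an arm, $E[a_ta_{t+1}]=p_j^2$ and $E\,a_t\le p_j^2(2-p_j)$. Its normalized reward is $\frac13\big(1+\langle E[2\beta a_ta_{t+1}-a_t]\rangle\big)$, and
$$E[2\beta a_ta_{t+1}-a_t]\ge2\beta p_j^2-p_j^2(2-p_j)=p_j(2\beta p_j-1)+p_j(1-p_j)^2.$$
Since $\beta\ge3/4$, every $j$ with $p_j\ge2/3$ satisfies $2\beta p_j\ge1$. Comparing with (11),
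$$N\,(R^{Opt}-R)\ge\frac13\sum_{j:\,p_j\ge2/3}p_j(1-p_j)^2.$$

By the central limit theorem, the number of $j$ with $p_j\in[2/3,3/4]$ is asymptotic to a positive multiple of $\sqrt K$. For every $K\ge2$, the term $j=1$ is present and positive. The sum is therefore at least an absolute positive constant times $\sqrt K$. This gives $R^{Opt}-R\ge c'/\sqrt N$ for an absolute $c'>0$. ∎
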